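# THE PRICE OF CONSISTENT POSES: A NEARLY TIGHT BOUND FOR SHAPE SYNCHRONIZATION UNDER EUCLIDEAN MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pose synchronization gives each shape in a collection one pose, although each pair of shapes may prefer its own alignment. We determine the worst-case cost of this restriction up to a doubly logarithmic factor. Let $n$ shapes be vectors in a Euclidean space on which a compact group acts orthogonally, and measure mismatch by unsquared Euclidean distance. We construct random poses under which every pair is, in expectation, within a factor $O(\sqrt{\log n}\,\log\log n)$ of its own best alignment. The constant is independent of the group, the dimension, and the symmetries of the shapes. This improves the $O(\log n)$ factor given by tree embeddings. A factor $\Omega(\sqrt{\log n})$ is necessary already for rotations of spherical harmonic coefficients, when the resolution may grow with $n$. On unweighted graphs, a randomized polynomial-time hierarchy attains the upper bound for the total edge cost, given exact pairwise alignment. The main step shows that alignment errors around random-walk triangles are square-summable across scales.

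## 1 INTRODUCTION

CanonAE (Anonymous, 2027) aligns a large shape collection before training an autoencoder, and attributes most of its improvement to this alignment. The shapes are represented by vectors $x_1,\dots,x_n$ of spherical harmonic (SH) coefficients, and the poses are chosen to reduce an objective of the form

$$\mathcal L(\{R_i\})=\sum_{(i,j)\in\mathcal E}w_{ij}\,\rho\big(\|R_ix_i-R_jx_j\|\big).\tag{1}$$

The global optimality theorem in that work excludes self-symmetries and requires the mismatch, summed over all edges, to be small. Large heterogeneous collections need not meet either condition. They also have no true poses to recover. Even exactly optimal pairwise alignments can disagree around cycles.

This raises a basic question about scalability: how much alignment quality must be given up to assign one pose per shape, and how does that loss grow with the collection? The natural benchmark lets every pair choose its own alignment:

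$$d_{ij}=\min_{R}\|x_i-Rx_j\|.\tag{2}$$

For $\rho(t)=t$, we show that the worst-case ratio between the optimum of Eq. (1) and $\sum w_{ij}d_{ij}$ lies between constant multiples of $\sqrt{\log n}$ and $\sqrt{\log n}\,\log\log n$. The upper bound holds for all shapes, all weights, and all compact orthogonal groups. It therefore also covers cycle-consistent correspondences between point clouds of equal size. For the robust loss used by CanonAE, the pairwise residual needed to guarantee a small synchronized loss is of order $1/\log n$, up to a factor $(\log\log n)^2$. These results concern the geometric objective only, and we make no claim about autoencoder error.

The construction is hierarchical. Each shape draws a sequence of increasingly distant centers from a random walk, using randomness shared by the collection. Its pose is the composition of the pairwise alignments along this sequence. Bounding each level separately gives a factor $\log n$. The improvement comes from showing that the levels cannot all be inconsistent: their normalized squared cycle errors sum to $O((\log\log n)^2)$.

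## 2 Related Works

**Pose synchronization.** Recovery theorems such as those of Huang & Guibas (2013) and Wang & Singer (2013) assume corrupted observations of a consistent solution. Bandeira et al. (2013) give worst-case guarantees for the Frobenius loss on $O(d)$, with constants depending on $d$. Mixon et al. (2026) study certificates for Fréchet means of orbits. Dym et al. (2024) show that continuous canonicalization is often impossible. Our question is quantitative and concerns arbitrary finite collections.

**Tree embeddings and unique games.** Propagating alignments along the random trees of Fakcharoenphol et al. (2004) gives a factor $O(\log n)$ for any invariant metric. To our knowledge, this was the best bound independent of the group and the dimension. Logarithmic bounds of the same kind hold for unique games (Gupta & Talwar, 2006) and for simultaneous couplings of probability measures (Li & Anantharam, 2019). Bandeira et al. (2014) relate alignment to unique games. The semidefinite rounding bound of Trevisan (2008) has a form similar to our Corollary 4, but it counts violated label constraints. These arguments do not use cancellation between scales.

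**Random walks and metric geometry.** Several of our tools are established. The displacement estimates follow the theory of Markov type (Ball, 1992; Naor et al., 2006) and use the martingale decomposition of Lyons & Zheng (1988). Zolotov (2018) lifts walks to treat quotient spaces. Controlling neighboring transition probabilities by entropy increments appears in Benjamini et al. (2015). We use the correlated sampling of Kleinberg & Tardos (2002), applied level by level in the spirit of Li & Anantharam (2019). Our test functions are regularizations of the type introduced by Lasry & Lions (1986). The lower bound adapts to $\mathrm{SO}(3)$ the idea of realizing the square root of a graph metric in a quotient space, due to Andoni et al. (2018). See also the flat tori of Khot & Naor (2006). The main new ingredient is Theorem 5.

## 3 The Cost of Pose Consistency

Let $\mathcal H$ be a finite-dimensional Euclidean space and $G$ a compact group acting orthogonally on it. A shape is a vector in $\mathcal H$, a pose is an element of $G$, and $d_{ij}$ is given by Eq. (2). Write

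$$\Psi(n)=\sqrt{\log n}\,\log\log n,\qquad n\ge16.$$

The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 3.1 Upper Bounds

**Theorem 1 (Consistent poses).** *For any $x_1,\dots,x_n\in\mathcal H$, there are random poses $R_1,\dots,R_n\in G$ such that*

$$\boxed{\ \mathbb E\|R_ix_i-R_jx_j\|\le C\,\Psi(n)\,d_{ij}\quad\text{for all }i,j.\ }\tag{3}$$

*Hence, for any nonnegative weights, some poses satisfy $\sum w_{ij}\|R_ix_i-R_jx_j\|\le C\Psi(n)\sum w_{ij}d_{ij}$.*

For example, let $G$ permute the points of equally sized point clouds. After normalization, $d_{ij}$ is the 2-Wasserstein distance. Theorem 1 gives cycle-consistent matchings whose expected root-mean-square displacement is within $C\Psi(n)$ of optimal for every pair, whatever the number of points.

**Theorem 2 (Algorithm).** *Let the shapes be the vertices of an unweighted multigraph with $N\ge16$ edges. A randomized algorithm returns poses with*

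$$\mathbb E\sum_{(i,j)\in\mathcal E}\|R_ix_i-R_jx_j\|\le C\,\Psi(N)\sum_{(i,j)\in\mathcal E}d_{ij}.$$

*It uses $O(N^2)$ exact pairwise alignments of vectors in $\mathcal H$, and an expected $\mathrm{poly}(N)$ number of arithmetic, vector, and group operations.*

Since $\sum d_{ij}$ is at most the optimal cost, this is also an approximation guarantee.

These multiplicative bounds cannot hold for squared distances. Take $G=\{\pm I\}$ and a cycle of planar unit vectors at angles $\pi i/n$. The squared pairwise optima sum to $O(1/n)$, while any choice of signs leaves an obtuse angle on some edge.

### 3.2 Lower Bound and Robust Losses

CanonAE uses the loss $\rho_\sigma(t)=\sigma^2t^2/(\sigma^2+t^2)$.

**Theorem 3 (Lower bound).** *For infinitely many $n$, there are a 3-regular graph on $n$ vertices and SH coefficient arrays $x_1,\dots,x_n$ with $d_{ij}\le8$ on every edge, such that all $R_1,\dots,R_n\in\mathrm{SO}(3)$ satisfy*

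$$\frac1{|\mathcal E|}\sum_{\mathcal E}\|R_ix_i-R_jx_j\|\ge c\sqrt{\log n},\qquad \frac1{|\mathcal E|}\sum_{\mathcal E}\rho_\sigma(\|R_ix_i-R_jx_j\|)\ge c\sigma^2,$$

*where $\sigma^2=\log n$. The numbers of radial shells and frequency bands depend on $n$.*

**Corollary 4 (Robust loss).** *Suppose the weights sum to one and $\sum w_{ij}\rho_\sigma(d_{ij})\le\varepsilon\sigma^2$. Then some poses satisfy*

$$\sum w_{ij}\rho_\sigma(\|R_ix_i-R_jx_j\|)\le C\,\Psi(n)\sqrt\varepsilon\,\sigma^2.$$

*Proof.* We have $\rho_\sigma(t)\le\sigma\min(\sigma,t)$ and $\min(\sigma,t)^2\le2\rho_\sigma(t)$. By Eq. (3), each pair has expected loss at most $C\Psi(n)\sigma\sqrt{\rho_\sigma(d_{ij})}$. Sum and apply Cauchy–Schwarz. □

The normalized synchronized loss thus tends to zero when $\varepsilon\,\Psi(n)^2\to0$. By Theorem 3, it can stay bounded away from zero when $\varepsilon=64/\log n$.

## 4 Hierarchical Synchronization by Random Walks

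The algorithm subdivides long edges, draws centers, and composes alignments. We describe these stages and then state the estimate behind the analysis. Proofs appear in App. A–E.

### 4.1 Preliminaries

**Subdivision.** Treat connected components separately. If all edge distances vanish, propagate alignments along a spanning tree. Otherwise, rescale so that the mean edge distance is one. Align the endpoints of each edge optimally and divide the segment between them into $\max(1,\lceil d_{ij}\rceil)$ equal pieces. The division points become auxiliary shapes. This at most doubles the number of edges, and the cost of an original edge is at most the total cost of its pieces.

From now on, $(V,\mathcal E)$ is a connected multigraph with at least one and at most $N$ edges, where $N\ge16$ and $d_{uv}\le1$ on every edge. Loops are allowed and count twice toward the degree.

**Alignments and walks.** For all $u,v\in V$, fix $g_{uv}\in G$ with

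$$\|x_u-g_{uv}x_v\|=d_{uv},\qquad g_{vu}=g_{uv}^{-1},\qquad g_{vv}=I.$$

Let $P$ be the transition matrix of the lazy random walk, which stays put with probability $1/2$. It is reversible and has nonnegative eigenvalues. Let $(X_t)$ be the stationary walk, and put $m=\lceil4\log_2N\rceil$.

### 4.2 Center Generation

Each vertex $v$ draws centers $o_m(v),\dots,o_0(v)$, in this order. The first has law $P^{2^m}(v,\cdot)$. Given $o_{k+1}(v)$, the next has law proportional to

$$P^{2^k}(v,\cdot)\,P^{2^k}(\cdot,o_{k+1}(v)).\tag{4}$$

Thus $(o_k(v))_k$ has the law of $(X_{2^k})_k$ given $X_0=v$.

All vertices share their randomness. Each level has its own independent sequence of uniform samples $(o,s)\in V\times[0,1]$. A vertex that must draw from a law $p$ takes the first sample with $s\le p(o)$. This needs $|V|$ trials in expectation. The matrices in Eq. (4) are obtained by repeated squaring.

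### 4.3 From Centers to Object Poses

Fix a reference vertex $1\in V$. Writing $o_k=o_k(v)$, set

$$R_v=g_{1o_m}\,g_{o_mo_{m-1}}\cdots g_{o_1o_0}\,g_{o_0v},\qquad y_v=R_vx_v.\tag{5}$$

### 4.4 Cycle Errors across Scales

A shape $v$ can be aligned to $b$ directly or through an intermediate shape $a$. The two results differ by the *cycle error*

$$h(v,a,b)=\|g_{ba}g_{av}x_v-g_{bv}x_v\|.$$

Put $h_k=h(X_0,X_{2^k},X_{2^{k+1}})$. The sides of this triangle have root-mean-square length $O(2^{k/2})$, so $2^{-k}\mathbb Eh_k^2\le C$ at each of the $m\approx\log N$ levels. The sum over levels is much smaller than this suggests.

**Theorem 5 (Square-summable cycle errors).** *In the setting of Sec. 4.1,*

$$\boxed{\ \sum_{k=0}^{m-1}2^{-k}\,\mathbb Eh_k^2\le C(\log\log N)^2.\ }\tag{6}$$

Adjacent vertices first choose different centers at level $k$ at a rate controlled by a number $\eta_k$, and entropy gives $\sum_k2^k\eta_k^2\le C\log N$. The cost of such a split is governed by cycle errors rather than by the distance between the centers. Cauchy–Schwarz and Eq. (6) then give the factor $\Psi(N)$.

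## 5 Conclusions and Future Work

Under Euclidean matching, the worst-case price of one pose per shape is $\sqrt{\log n}$, up to a factor $\log\log n$. The upper bound needs no identifiability, small-noise, or spectral-gap assumption. We do not know whether the factor $\log\log n$ can be removed. Our constants are not optimized, and the algorithm forms dense matrix powers. A near-linear-time version would be needed for collections of the size treated by CanonAE.

## A Random-Walk Estimates

App. A–C use the setting of Sec. 4.1. We write $|\cdot|$ for the norm of $\mathcal H$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $O_v=Gx_v$ for an orbit, and $L=\log N$.

### A.1 Lifted walks

The *stride-$T$ lift* is the Markov chain on $V\times G$ that moves from $(u,g)$ to $(v,gg_{uv})$ with probability $P^T(u,v)$. It starts from the stationary law of $P$ times Haar measure. Since $g_{vu}=g_{uv}^{-1}$, it is stationary and reversible. The *position* of $(v,g)$ is $gx_v$, and a step from $u$ to $v$ moves the position by exactly $d_{uv}$.

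Fix an integer $\ell\ge0$. Let $\mathcal D_j$ be the dyadic subintervals of $[0,2^\ell]$ of length $2^j$. For vectors $A_i$, write $A_{[a,b]}=\sum_{a\le i<b}A_i$. For any vectors $Z_i$, the sums $\Sigma_j=\sum_{[a,b]\in\mathcal D_j}\langle Z_a-Z_0,A_{[a,b]}\rangle$ satisfy

$$\Sigma_\ell=0,\qquad \Sigma_j-\Sigma_{j+1}=\sum_{[a,b]\in\mathcal D_{j+1}}\langle Z_{a'}-Z_a,A_{[a',b]}\rangle,\qquad a'=\tfrac{a+b}2.\tag{7}$$

For a random sequence $Z$, define

$$\mathcal V(Z)=\max_{0\le j\le\ell}\sum_{[a,b]\in\mathcal D_j}\mathbb E|Z_b-Z_a|^2.$$

**Lemma A.1.** *Let $(\omega_i)$ be a stationary reversible Markov chain. Let $A_i=A(\omega_i,\omega_{i+1})$, where $A$ is bounded, $\mathcal H$-valued, and antisymmetric. Put $s_j=2^{\ell-j}\mathbb E|A_{[0,2^j]}|^2$.*

*(a) $s_0\ge s_1\ge\dots\ge s_\ell$.*

*(b) If each $Z_i$ is a bounded function of $\omega_0,\dots,\omega_i$, then $|\mathbb E\Sigma_j|\le\sqrt{\ell\,\mathcal V(Z)(s_0-s_\ell)}$ for every $j$.*

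*(c) If $|A_i|\le1$, then $\|A_{[0,t]}\|_4\le C\sqrt t$ for every $t$.*

*Proof.* Let $\bar A_j(\omega)=\mathbb E[A_{[0,2^j]}\mid\omega_0=\omega]$, and take $[a,b]\in\mathcal D_{j+1}$ with midpoint $a'$. Given $\omega_{a'}$, the sums $A_{[a,a']}$ and $A_{[a',b]}$ are independent, with means $-\bar A_j(\omega_{a'})$ and $\bar A_j(\omega_{a'})$. Hence $s_j-s_{j+1}=2^{\ell-j}\mathbb E|\bar A_j|^2$, which proves (a).

In the expectation of Eq. (7), the Markov property lets us replace $A_{[a',b]}$ by $\bar A_j(\omega_{a'})$. Thus $|\mathbb E(\Sigma_j-\Sigma_{j+1})|\le\sqrt{\mathcal V(Z)(s_j-s_{j+1})}$. Summing and applying Cauchy–Schwarz proves (b).

The vectors $A_i-\bar A_0(\omega_i)$ are martingale differences in forward time. The vectors $A_i+\bar A_0(\omega_{i+1})$ are martingale differences in reverse time. Together they sum to $2A_{[0,t]}+\bar A_0(\omega_t)-\bar A_0(\omega_0)$. A martingale $M$ in $\mathcal H$ with $M_0=0$ and increments of norm at most 2 satisfies $\mathbb E|M_{i+1}|^4\le\mathbb E|M_i|^4+C(i+1)$, by expanding the fourth power. This proves (c). □

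Define $e_k=2^{-k}\mathbb E\,d_{X_0X_{2^k}}^2$. Applying (a) to the position increments of the stride-$2^k$ lift gives

$$1\ge e_0\ge e_1\ge\cdots\ge0.\tag{8}$$

### A.2 Entropy

Let $S_a$ be the conditional Shannon entropy of $X_a$ given $X_0$, so $0\le S_a\le\log|V|\le 2L$. Put

$$\mathrm{Hel}_a(u,v)^2=\sum_o\Big(\sqrt{P^a(u,o)}-\sqrt{P^a(v,o)}\Big)^2,\qquad \eta_k^2=\mathbb E\,\mathrm{Hel}_{2^k}(X_0,X_1)^2.$$

**Lemma A.2.** *(a) $\sum_{k\ge0}2^k\eta_k^2\le CL$.*

*(b) Let $\gamma_i$ be the path of the stride-1 lift during $[iT,(i+1)T]$. Suppose $f(o,\gamma)$ is bounded, real-valued, and changes sign when $\gamma$ is reversed. Then, for any finite set of indices $i$,*

$$\Big|\sum_i\mathbb Ef(X_0,\gamma_i)\Big|\le C\sqrt L\,\Big(\sum_i\mathbb Ef(X_0,\gamma_i)^2\Big)^{1/2}.$$

*Proof.* Let $\psi=\sqrt{P^a(\cdot,o)}$, and take inner products with respect to the stationary law. Since $P$ has nonnegative eigenvalues,

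$$\mathbb E(\psi(X_0)-\psi(X_T))^2=2\langle\psi,(I-P^T)\psi\rangle\le2\langle\psi,(I-P^{2T})\psi\rangle=2\,\mathbb E\operatorname{Var}(\psi(X_T)\mid X_0).$$

The last expression is at most $2\,\mathbb E\big(\psi(X_T)-\sqrt{P^{a+T}(X_0,o)}\big)^2$. Sum over $o$ and use $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ to obtain

$$\mathbb E\,\mathrm{Hel}_a(X_0,X_T)^2\le2\,\mathbb E\,\mathrm{KL}\big(P^a(X_T,\cdot)\,\|\,P^{a+T}(X_0,\cdot)\big)=2(S_{a+T}-S_a).\tag{9}$$

By data processing, the middle expression is nonincreasing in $a$. Taking $T=1$ and comparing the dyadic sum with the sum over all $a$ proves (a).

For (b), put $a=iT$. By reversibility and the Markov property, the law of $X_0$ given $\gamma_i$ is $P^a(X_a,\cdot)$. Reversing $\gamma_i$ preserves its law, so

$$\mathbb Ef(X_0,\gamma_i)=\tfrac12\,\mathbb E\sum_o\big(P^a(X_a,o)-P^a(X_{a+T},o)\big)f(o,\gamma_i).$$

Factor the difference as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. Since $f^2$ is unchanged by reversal, the absolute value is at most $\|\mathrm{Hel}_a(X_0,X_T)\|_2\,\|f(X_0,\gamma_i)\|_2$. Sum over $i$ using Eq. (9) and Cauchy–Schwarz. □

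## B Square Summability of Cycle Errors

We introduce a smooth function that detects competing alignments to an orbit. Cycle errors are bounded by this function and the decrements in Eq. (8). The function itself is summable across scales because its gradients for near and distant orbits are almost orthogonal.

### B.1 Relaxed alignment

For $o\in V$, $0<\beta\le1$, and $p\in\operatorname{conv}O_o$, define

$$F_o^\beta(y,p)=|y-p|^2+\beta(|x_o|^2-|p|^2),\qquad D_o^\beta(y)=\min_{p\in\operatorname{conv}O_o}F_o^\beta(y,p).$$

If $q$ is a random point of $O_o$ with mean $p$, then $F_o^1(y,p)=\mathbb E|y-q|^2$. Hence $D_o^1(y)=\operatorname{dist}(y,O_o)^2$. For $\beta<1$, completing the square shows that the minimizer $p_o^\beta(y)$ is the projection of $y/(1-\beta)$ onto $\operatorname{conv}O_o$, and that $\nabla D_o^\beta(y)=2(y-p_o^\beta(y))$. Set

$$\varphi_o=D_o^{1/2}-D_o^{1/4},\qquad Z_o=\nabla\varphi_o=2\big(p_o^{1/4}-p_o^{1/2}\big).$$

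The function $\varphi_o$ is $G$-invariant. The map $Z_o$ is equivariant and 7-Lipschitz. For $y\in O_o$, we have $p_o^\beta(y)=y$, and $D_o^\beta$, $\varphi_o$, $Z_o$ all vanish at $y$.

**Lemma B.1.** *Let $\beta\in\{1/4,1/2\}$.*

*(a) $0\le\varphi_o\le D_o^1$ and $D_o^1-D_o^\beta\le3\varphi_o$.*

*(b) For $p\in\operatorname{conv}O_o$, we have $\frac12|p-p_o^\beta(y)|^2\le F_o^\beta(y,p)-D_o^\beta(y)$. In particular, every $q\in O_o$ satisfies*

$$\tfrac12|q-p_o^\beta(y)|^2\le|y-q|^2-\operatorname{dist}(y,O_o)^2+3\varphi_o(y).\tag{10}$$

*(c) For all $o,o'\in V$, we have $|\langle Z_o(y),Z_{o'}(y)\rangle|\le56\operatorname{dist}(y,O_o)^2$.*

*Proof.* The function $\beta\mapsto D_o^\beta(y)$ is nonnegative, nondecreasing, and concave. This gives (a). The quadratic coefficient of $F_o^\beta(y,\cdot)$ is $1-\beta\ge1/2$, which gives (b).

For (c), Taylor's formula gives

$$|\varphi_{o'}(x_o)-\varphi_{o'}(y)-\langle Z_{o'}(y),q-y\rangle|\le\tfrac72|q-y|^2\qquad(q\in O_o),$$

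because $\varphi_{o'}$ is constant on $O_o$. Average over a random $q$ with mean $p_o^\beta(y)$. Then $\mathbb E|q-y|^2=F_o^1(y,p_o^\beta(y))\le4D_o^\beta(y)\le4D_o^1(y)$. Subtracting the resulting estimates for the two values of $\beta$ proves (c). □

### B.2 Variation of the relaxed alignment

Let $\Phi_k=\mathbb E\,\varphi_{X_0}(x_{X_{2^k}})$. By Lemma B.1(a) and Eq. (8), $\Phi_k\le2^k$.

**Lemma B.2.** *Let $1\le\ell\le k$ and $\beta\in\{1/4,1/2\}$. Let $\hat Y_0,\dots,\hat Y_{2^\ell}$ be the positions of the stride-$2^{k-\ell}$ lift, with initial vertex $o$. Then $p_i=p_o^\beta(\hat Y_i)$ satisfies*

$$\mathcal V(p)\le C\big(\Phi_k+\ell\,2^k(e_{k-\ell}-e_k)\big).$$

*Proof.* Put $W=2^k(e_{k-\ell}-e_k)$. Apply Lemma B.1(b) with $y=\hat Y_b$ and $p=p_a$. Since $p_0=\hat Y_0$,

$$\tfrac12|p_b-p_a|^2\le D_o^\beta(\hat Y_a)-D_o^\beta(\hat Y_b)+|\hat Y_b-\hat Y_0|^2-|\hat Y_a-\hat Y_0|^2-2\langle p_a-p_0,\hat Y_b-\hat Y_a\rangle.$$

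Sum over $[a,b]\in\mathcal D_j$ and take expectations. For the position increments, Lemma A.1 has $s_0=2^ke_{k-\ell}\ge s_\ell\ge2^ke_k$. The first four terms telescope to

$$s_\ell-\mathbb ED_o^\beta(\hat Y_{2^\ell})\le s_0-2^ke_k+3\Phi_k=W+3\Phi_k.$$

Lemma A.1(b) bounds the last term. Maximizing over $j$ gives $\frac12\mathcal V(p)\le W+3\Phi_k+2\sqrt{\ell\,\mathcal V(p)W}$, and the claim follows. □

### B.3 Summability theorem

**Proposition B.3.** $\ \sum_{k=0}^m2^{-k}\Phi_k\le C(\log\log N)^2$.

*Proof.* Set $\ell=\lceil5\log_2L\rceil$. The terms with $k<\ell$ contribute at most $\ell$. Fix $\ell\le k\le m$, and put $t=2^k$ and $T=2^{k-\ell}$. Let $Y_i$ be the positions of the stride-1 lift.

**Step 1: Splitting a step into scales.** Consider a step with displacement $\xi$ and midpoint $\mu$, so $|\xi|\le1$. Let

$$K(\mu)=\operatorname{conv}\{\pm Z_o(\mu):o\in V\},$$

and let $\Pi_j$ be the nearest-point projection onto $2^{-j/2}K(\mu)$. Define

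$$\delta=\Pi_{k-\ell}\,\xi-\Pi_{k+\ell}\,\xi.$$

This vector is equivariant and changes sign when the step is reversed. The convex sets are nested and contain zero, so

$$|\delta|^2\le|\xi-\Pi_{k+\ell}\xi|^2-|\xi-\Pi_{k-\ell}\xi|^2.$$

The numbers $|\xi-\Pi_j\xi|^2$ lie in $[0,1]$ and increase with $j$. Hence $|\delta|\le1$, and $\alpha_k=\mathbb E|\delta|^2$ satisfies

$$\sum_k\alpha_k\le2\ell.\tag{11}$$

The rest of the step has little effect on $\varphi_o$. Write $\xi'=\xi-\Pi_{k-\ell}\xi$. Since $\pm Z_o(\mu)/\sqrt T$ belongs to the set onto which $\Pi_{k-\ell}$ projects,

$$|\langle Z_o(\mu),\xi'\rangle|\le\sqrt T\,\langle\Pi_{k-\ell}\xi,\xi'\rangle\le\sqrt T.$$

Also $\Pi_{k+\ell}\xi\in(\sqrt T/t)K(\mu)$. Lemma B.1(c) therefore gives

$$|\langle Z_o(\mu),\xi-\delta\rangle|\le\sqrt T\,\big(1+56\operatorname{dist}(\mu,O_o)^2/t\big).\tag{12}$$

**Step 2: Removing the other scales.** Let $\mu_i,\delta_i$ refer to the $i$th step. The function

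$$f=\varphi_o(Y_{i+1})-\varphi_o(Y_i)-\langle Z_o(\mu_i),\delta_i\rangle$$

changes sign under reversal. For $o=X_0$, we have $\operatorname{dist}(\mu_i,O_o)\le|Y_i-Y_0|+1$. Taylor's formula, Eq. (12), and Lemma A.1(c) give $\|f\|_2\le C\sqrt T$ for $i<t$. Since $\varphi_{X_0}(Y_0)=0$, Lemma A.2(b) with windows of length one yields

$$\Phi_k\le\sum_{i<t}\mathbb E\langle Z_{X_0}(\mu_i),\delta_i\rangle+C\sqrt{LtT}.\tag{13}$$

**Step 3: Grouping steps.** Divide $[0,t]$ into windows $[a,b]$ of length $T$. The function

$$f'=\sum_{a\le i<b}\langle Z_o(\mu_i),\delta_i\rangle-\tfrac12\langle Z_o(Y_a)+Z_o(Y_b),\delta_{[a,b]}\rangle$$

also changes sign under reversal. Since $Z_o$ is Lipschitz,

$$|f'|\le CT+C|Y_b-Y_a|\,|\delta_{[a,b]}|+\Big|\sum_{a\le i<b}\langle Z_o(Y_i)-Z_o(Y_a),\delta_i\rangle\Big|.$$

Expand the last sum by Eq. (7). Uniformly in $o$, each term at level $j$ is at most 7 times the product of the norms of an increment of $Y$ and a sum of $\delta$, each over $2^j$ steps. By Lemma A.1(c), this product has $L^2$ norm at most $C2^j$. Each level therefore contributes at most $CT$, and there are at most $m\le CL$ levels. Thus $\|f'\|_2\le CLT$ for $o=X_0$.

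Lemma A.2(b) bounds the total expectation of $f'$ over the $t/T$ windows by $CL^{3/2}\sqrt{tT}$. This is at most $Ct/L$, since $t/T\ge L^5$. Eq. (13) becomes

$$\Phi_k\le\tfrac12\sum_{[a,b]}\mathbb E\langle Z_{X_0}(Y_a)+Z_{X_0}(Y_b),\delta_{[a,b]}\rangle+Ct/L.\tag{14}$$

**Step 4: Realigning the windows.** Let $\nu_{uv}$ be the conditional mean of $\delta_{[0,T]}$, given that the lift starts at $(u,I)$ and $X_T=v$. Given $X_0=o$, $X_a=u$, and $X_b=v$, the vertex path on $[a,b]$ is a walk from $u$ conditioned to end at $v$. Its reversal is a walk from $v$ conditioned to end at $u$. By equivariance, the conditional mean of the inner product in Eq. (14) is

$$\langle Z_o(x_u),\nu_{uv}\rangle-\langle Z_o(x_v),\nu_{vu}\rangle.$$

This depends only on $o,u,v$, so we may evaluate it on the stride-$T$ lift. Let $\hat Y_i$ be its positions and $\hat Z_i=Z_{X_0}(\hat Y_i)$. If its $i$th step goes from $(u,g)$ to $(v,g')$, put

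$$B_i=g'\nu_{vu},\qquad A_i=\tfrac12(g\nu_{uv}-g'\nu_{vu}).$$

Then $A_i$ is an antisymmetric function of the step, and Eq. (14) reads

$$\Phi_k\le\sum_{i<2^\ell}\mathbb E\langle\hat Z_i,A_i\rangle-\tfrac12\sum_{i<2^\ell}\mathbb E\langle\hat Z_{i+1}-\hat Z_i,B_i\rangle+Ct/L.$$

By Jensen's inequality and Lemma A.1(a), both $\mathbb E|A_i|^2$ and $\mathbb E|B_i|^2$ are at most $\mathbb E|\delta_{[0,T]}|^2\le T\alpha_k$. Since $\hat Z_0=0$, Lemma A.1(b) applies to the first sum. Cauchy–Schwarz applies to the second. We obtain

$$\Phi_k\le C\sqrt{\ell\,t\,\alpha_k\,\mathcal V(\hat Z)}+Ct/L.$$

**Step 5: Closing the estimate.** Lemma B.2, for both values of $\beta$, gives $\mathcal V(\hat Z)\le C(\Phi_k+\ell t(e_{k-\ell}-e_k))$. Substitute this bound and absorb $\Phi_k$ into the left side:

$$2^{-k}\Phi_k\le C\big(\ell\alpha_k+\ell(e_{k-\ell}-e_k)+1/L\big).$$

By Eqs. (8) and (11) and $m\le CL$, the sum over $k$ is at most $C\ell^2$. □

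### B.4 Proof of Theorem 5

Take two steps of the stride-$2^k$ lift, starting at $(v,g)$ and visiting $a$ and then $b$. The point $\hat Y_0$ is a nearest point of $O_v$ to $\hat Y_1$. The point $q=gg_{va}g_{ab}g_{bv}x_v$ is a nearest point of $O_v$ to $\hat Y_2$. Moreover, $|q-\hat Y_0|=h(v,a,b)$. With $p=p_v^{1/2}$,

$$h(v,a,b)\le|\hat Y_0-p(\hat Y_1)|+|p(\hat Y_1)-p(\hat Y_2)|+|p(\hat Y_2)-q|.$$

Eq. (10) bounds the outer terms. Lemma B.2 with $\ell=1$ bounds the middle term. Therefore

$$\mathbb Eh_k^2\le C\big(\Phi_k+\Phi_{k+1}+2^k(e_k-e_{k+1})\big).$$

Proposition B.3 and Eq. (8) complete the proof. □

## C Analysis of the Hierarchy

We prove slightly more than Theorem 2 needs, for use in App. D. A *pointed partition at scale $\Delta$* is a partition of the posed shapes together with a point of $\mathcal H$ for each cell. Let $r(v)$ be the distance from $y_v$ to the point of its cell. Define

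$$\kappa(u,v)=\begin{cases}|y_u-y_v|,&u,v\text{ in the same cell},\\ \Delta+r(u)+r(v),&\text{otherwise.}\end{cases}$$

This satisfies the triangle inequality. It is the path metric on one copy of $\mathcal H$ per cell, with the distinguished points joined by edges of length $\Delta$.

**Proposition C.1.** *The poses in Eq. (5) satisfy $\sum_{\mathcal E}\mathbb E|y_u-y_v|\le CN\Psi(N)$. The same run gives pointed partitions at all scales $1\le\Delta\le N$, becoming coarser as $\Delta$ grows, with*

$$\sum_{\mathcal E}\mathbb E\,\kappa(u,v)\le CN\Psi(N),\qquad\sum_{\mathcal E}\mathbb E\,(r(u)+r(v))\le CN\Delta.$$

Theorem 2 follows from the first assertion and the subdivision in Sec. 4.1.

*Proof.* Draw $(u,v)$ with the law of $(X_0,X_1)$, independently of the algorithm. A sum of nonnegative symmetric terms over $\mathcal E$ is at most $2N$ times the corresponding expectation. Let $E_k$ be the event that $k$ is the highest level with $o_k(u)\ne o_k(v)$.

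**Step 1: The cost of a split.** We claim that every nonnegative function $f$ of $u$ and its centers satisfies

$$\mathbb E[\mathbf 1_{E_k}f]\le8\eta_k\|f\|_2.\tag{15}$$

By symmetry, the same then holds for $v$.

Suppose laws $p,q$ are sampled from one shared sequence, and let $\tau$ be their total variation distance. Both select $o$ with probability at least $\min(p(o),q(o))/(1+\tau)$. Given that $p$ selects $o$, the probability of disagreement is therefore at most

$$\chi(o)=(1-q(o)/p(o))_++\tau.$$

The first term has mean $\tau$ under $p$, and $(1-s)_+\le2|1-\sqrt s|$. Thus $\|\chi\|_{L^2(p)}\le4\|\sqrt p-\sqrt q\|_{\ell^2}$. This proves Eq. (15) for $k=m$.

For $k<m$, fix $u,v$, and let $p,q$ be their respective joint laws of $(o,o')=(o_k,o_{k+1})$. The transition from $o$ to $o'$ is common to both, so $\|\sqrt p-\sqrt q\|_{\ell^2}=\mathrm{Hel}_{2^k}(u,v)$. The corresponding distance between the laws of $o'$ is no larger. When $p(o')q(o')>0$,

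$$\sqrt{p(o')}\Big(\sqrt{p(o|o')}-\sqrt{q(o|o')}\Big)=\sqrt{p(o,o')}-\sqrt{q(o,o')}+\sqrt{q(o|o')}\Big(\sqrt{q(o')}-\sqrt{p(o')}\Big).$$

Form $\chi(o,o')$ from the two conditional laws, and set it to zero when $q(o')=0$. The identity gives $\|\chi\|_{L^2(p)}\le8\,\mathrm{Hel}_{2^k}(u,v)$. The levels use independent randomness, so $\mathbb E[\mathbf 1_{E_k}f]\le\mathbb E[\chi(o_k(u),o_{k+1}(u))f]$. Cauchy–Schwarz proves Eq. (15).

**Step 2: Comparing two poses.** For a vertex $v$, let

$$\Gamma_k=g_{1o_m}\cdots g_{o_{k+1}o_k},\qquad q_k(v)=\Gamma_kx_{o_k},\qquad y_k(v)=\Gamma_kg_{o_kv}x_v.$$

Then $y_k(v)$ is a nearest point of $O_v$ to the posed center $q_k(v)$, and $y_0(v)=y_v$. The distance $|y_j(v)-y_{j+1}(v)|$ equals $h(v,o_j,o_{j+1})$, which has the law of $h_j$.

Suppose $u,v$ share all centers at levels $j$ and above. They then share $q=q_j$. Put $d=d_{uo_j}$, and choose $y'\in O_u$ within distance one of $y_j(v)$. We have $|q-y'|\le d+2$. Applying Eq. (10) to the two points $y',y_j(u)\in O_u$ gives

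$$|y_j(u)-y_j(v)|^2\le C\big(\varphi_u(x_{o_j})+d+1\big).\tag{16}$$

The right side is a function of $u$ and its centers. Its mean is at most $C(\Phi_j+2^{j/2})$.

**Step 3: Summing the levels.** If no $E_k$ occurs, Eq. (16) with $j=0$ bounds the contribution by $C$. Every posed shape lies within $(m+2)N$ of $x_1$, and Lemma A.2(a) gives $\eta_m\le C\sqrt L/N^2$. Hence $E_m$ also contributes at most $C$. On the other events $E_k$, use Eq. (16) with $j=k+1$ and then Eq. (15):

$$\mathbb E|y_u-y_v|\le C+C\sum_{k<m}\eta_k\Big(\sqrt{\Phi_{k+1}}+2^{k/4}+\sum_{j\le k}\|h_j\|_2\Big).$$

Convolution with a geometric sequence gives $\sum_k2^{-k}(\sum_{j\le k}b_j)^2\le C\sum_j2^{-j}b_j^2$ for any reals $b_j$. Cauchy–Schwarz, Lemma A.2(a), Proposition B.3, and Theorem 5 now yield $\mathbb E|y_u-y_v|\le C\Psi(N)$.

**Step 4: Partitions.** Choose $k$ with $2^k\le\Delta^2<2^{k+1}$. Group vertices by $(o_k,\dots,o_m)$, with $q_k$ as the point of each cell. These partitions are nested. Since $r(v)\le d_{vo_0}+\sum_{j<k}d_{o_jo_{j+1}}$, Eq. (8) gives $\|r(v)\|_2\le C\Delta$. By Eq. (15), pairs in different cells contribute at most $C\Delta\sum_{j\ge k}\eta_j\le C\sqrt L$ to $\mathbb E\kappa(u,v)$. □

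## D From Graph Averages to All Pairs

We prove Theorem 1 by treating one range of distances at a time and then joining the solutions. Identify shapes in the same orbit. We regard $n$ as an upper bound on the number of shapes, so we may assume that it exceeds any fixed constant. Put $\Lambda=n^3$ and $\Psi=\Psi(n)$.

### D.1 One range of distances

**Lemma D.1.** *Suppose all distances are at most $n\Lambda^3$. There are random poses and pointed partitions $\mathcal P_1,\mathcal P_2$ at scales $\Delta_1=\Lambda^2$ and $\Delta_2=\Lambda^3$, with $\mathcal P_1$ refining $\mathcal P_2$, such that for all $u,v$ and $s=1,2$,*

$$\mathbb E\big[|y_u-y_v|+\kappa_s(u,v)\big]\le C\Psi\,(d_{uv}+1),\qquad\mathbb E\,r_s(v)\le C\Delta_s.\tag{17}$$

*Neither partition ever separates a pair with $d_{uv}\le\Lambda$.*

*Proof.* Let $\lambda$ be a probability vector indexed by the unordered pairs of distinct shapes and the single shapes. Join $u,v$ by $1+\lfloor n^{13}\lambda_{uv}/(d_{uv}+1)\rfloor$ edges. Subdivide each into at most $d_{uv}+1$ pieces of length at most one. Add $1+\lfloor n^{13}\lambda_v\rfloor$ loops at $v$. The resulting graph is connected and has at most $N=2n^{13}$ edges. Proposition C.1 and the triangle inequality give

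$$\sum_{\{u,v\}}\lambda_{uv}\frac{\mathbb E[|y_u-y_v|+\kappa_1(u,v)+\kappa_2(u,v)]}{\Psi\,(d_{uv}+1)}+\sum_v\lambda_v\,\mathbb E\Big[\frac{r_1(v)}{\Delta_1}+\frac{r_2(v)}{\Delta_2}\Big]\le C.$$

The vectors of normalized expected costs form a convex set, because random solutions can be mixed. Since $\lambda$ was arbitrary, the separating hyperplane theorem gives one random solution with every coordinate at most $C+1$. This proves Eq. (17).

A pair with $d_{uv}\le\Lambda$ is separated by $\mathcal P_1$ with probability at most $C\Psi/\Lambda$. For large $n$, with probability at least $1/2$ no such pair is separated. Conditioning on this event at most doubles each expectation. □

### D.2 Proof of Theorem 1

Choose integers $i_0<i_1$ so that every positive distance lies in $(\Lambda^{i_0},\Lambda^{i_1-1}]$. For each $i_0\le i\le i_1$, take the connected components of the relation $d_{uv}\le\Lambda^{i+1}$. Apply Lemma D.1 to each component, using $\Lambda^{i-2}$ as the unit of length. Use independent randomness for different $i$.

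Run $i$ gives posed shapes $y_v^i$ and partitions $\mathcal P_1^i,\mathcal P_2^i$ at scales $\Lambda^i,\Lambda^{i+1}$. It never separates a pair at distance at most $\Lambda^{i-1}$.

**Step 1: Joining consecutive runs.** For $i_0<i\le i_1$, let $\mathcal Q^i$ be the common refinement of $\mathcal P_1^i$ and $\mathcal P_2^{i-1}$. Put $\bar r^i=r_1^i+r_2^{i-1}$, so $\mathbb E\bar r^i(v)\le C\Lambda^i$. In each cell, choose $w$ minimizing $\bar r^i$, and choose $\gamma\in G$ with $\gamma y_w^{i-1}=y_w^i$. Set $\gamma_v^i=\gamma$ throughout that cell. Then

$$|\gamma_v^iy_v^{i-1}-y_v^i|\le|y_v^{i-1}-y_w^{i-1}|+|y_w^i-y_v^i|\le2\bar r^i(v).$$

Define $z_v^i=\gamma_v^{i_1}\cdots\gamma_v^{i+1}y_v^i\in O_v$. We have $|z_v^{i-1}-z_v^i|\le2\bar r^i(v)$. The final posed shape is $z_v=z_v^{i_0}$.

**Step 2: Bounding a pair.** Suppose $\Lambda^j<d_{uv}\le\Lambda^{j+1}$. No $\mathcal Q^i$ with $i\ge j+3$ separates the pair. Let $J$ be the largest $i\in\{j+1,j+2\}$ for which $\mathcal Q^i$ separates it, or $J=j$ if there is none. Then $\gamma_u^i=\gamma_v^i$ for $i>J$, so

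$$|z_u-z_v|\le\sum_{i=j}^{j+2}|y_u^i-y_v^i|+2\sum_{i_0<i\le J}\big(\bar r^i(u)+\bar r^i(v)\big).\tag{18}$$

In runs $j,j+1,j+2$, the pair lies in one component and the unit of length is less than $d_{uv}$. The first bound in Eq. (17) is therefore $C\Psi d_{uv}$ in each of these runs. This bounds the first sum in Eq. (18). The terms with $i\le j$ in the second sum have total expectation at most $C\Lambda^j\le Cd_{uv}$.

The remaining terms are bounded by a constant number of products. Each multiplies a radius at some scale $\Delta$ by the indicator that a partition at a scale $\Delta'\ge\Delta$ separates the pair. Both factors come from these three runs.

If the factors come from different runs, independence bounds the expectation by $C\Delta\cdot C\Psi d_{uv}/\Delta'$. If they come from the same run, nestedness implies that the partition at scale $\Delta$ also separates the pair. The product is then at most the corresponding $\kappa(u,v)$. In both cases its expectation is at most $C\Psi d_{uv}$. □

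## E Proof of the Lower Bound

We construct SH arrays whose orbit distances dominate the square root of a graph metric, and then take the graph to be an expander.

**Step 1: Encoding paths by integers.** Take a connected simple graph on $\{1,\dots,n\}$, with graph distance $\operatorname{dist}$. Orient its edges and number them $1,\dots,M$. Choose a prime $p>(4n)^{n+1}$ and put $\theta_v=(4n)^v$. For integers $b_v$ with $|b_v|\le n$,

$$\sum_vb_v\theta_v\equiv0\pmod p\quad\Longrightarrow\quad b=0.\tag{19}$$

Indeed, the sum has absolute value less than $p$, so it vanishes. Its first nonzero coefficient would then be divisible by $4n$.

For the $j$th edge $u\to v$, let $\tau_j=\theta_v-\theta_u$, which is nonzero modulo $p$. Multiply all $\theta_v$ by a common integer so that $\tau_1\equiv1\pmod p$. This preserves Eq. (19). Set $a_1=1$ and $a_{j+1}=q_ja_j$. For $j<M$, choose the integer $q_j\ge2$ so that $a_{j+1}\equiv\tau_{j+1}\pmod p$. Finally, set $q_M=p$ and $Q=a_{M+1}$.

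**Step 2: The shapes.** Let $U$ be rotation by $2\pi/Q$ about the vertical axis. Let $f_k$ be the spherical harmonic $\operatorname{Re}(\omega_1+\mathrm i\omega_2)^k$ on $S^2$, scaled to unit $L^2$ norm. Let $F$ be the array whose $j$th shell contains $q_jf_{Q/a_{j+1}}$. For every integer $s$,

$$|U^sF-F|^2=\sum_{j=1}^M4q_j^2\sin^2(\pi s/a_{j+1}).\tag{20}$$

Let $F'$ consist of two further shells, containing $\omega_3$ and $f_{Q/p}$. Its stabilizer in $\mathrm{SO}(3)$ is generated by $U^p$. For a large amplitude $A$, define

$$x_v=(U^{\theta_v}F,\;AF').$$

When $s=a_i$, the terms with $j<i$ in Eq. (20) vanish. The others sum to at most $4\pi^2\sum_{j\ge i}(a_i/a_j)^2<64$. On the $i$th edge $u\to v$, rotating $x_v$ by $U^{a_i-\theta_v+\theta_u}$ fixes $F'$. Hence $d_{uv}\le8$.

**Step 3: Distant vertices give distant shapes.** By compactness, as $A\to\infty$,

$$d_{uv}\longrightarrow\min\{|U^sF-F|:s\equiv\theta_v-\theta_u\pmod p\}.$$

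Fix such an $s$. Let $s_j\equiv s\pmod{a_j}$ with $|s_j|\le a_j/2$, and put $z_j=(s_{j+1}-s_j)/a_j\in\mathbb Z$. Then $s\equiv\sum_jz_ja_j\pmod Q$ and $|s_{j+1}|\ge a_j|z_j|/2$. Since $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$, Eq. (20) gives

$$|U^sF-F|^2\ge4\sum_jz_j^2\ge4\sum_j|z_j|.$$

Suppose $\sum_j|z_j|<\operatorname{dist}(u,v)$. We have $\sum_jz_j\tau_j\equiv\theta_v-\theta_u\pmod p$, so Eq. (19) shows that $z$ is an integer unit flow from $u$ to $v$. Its support must connect these vertices, a contradiction. For sufficiently large $A$, all pairs therefore satisfy

$$d_{uv}\ge\sqrt{\operatorname{dist}(u,v)}.\tag{21}$$

**Step 4: Expansion.** There are infinitely many 3-regular graphs with spectral gap bounded below by an absolute constant (Hoory et al., 2006). On these graphs, every Hilbert-valued map $\phi$ satisfies

$$\frac1{|\mathcal E|}\sum_{\mathcal E}|\phi(u)-\phi(v)|^2\ge\frac c{n^2}\sum_{u,v}|\phi(u)-\phi(v)|^2.$$

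Both $|y-y'|$ and

$$\rho_\sigma(|y-y'|)=\sigma^2\int_0^\infty\big(1-e^{-t|y-y'|^2/\sigma^2}\big)e^{-t}\,dt$$

are squared distances of maps from $\mathcal H$ into a Hilbert space (Schoenberg, 1938). For either loss and any poses, the edge average is thus at least $c$ times the average over all pairs. For large $n$, at least half of all pairs in a 3-regular graph have graph distance at least $\frac12\log n$. By Eq. (21), their posed shapes are at distance at least $\sqrt{\frac12\log n}$. This proves both assertions of Theorem 3. □
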